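# A finite Theorema Egregium for the latent space geometry of network models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space models place the nodes of a network in a Euclidean, spherical or hyperbolic space. Learning that space from data requires that the distances among the latent locations determine it. We prove that they do, and find the exceptions. For each $p$ there is a number $N(p)$ such that any set of more than $N(p)$ points, not all on one geodesic, determines the curvature among spaces of dimension at most $p$. The only exception is a pair of spheres whose radii have one of finitely many rational ratios, and every rational ratio occurs in some dimension. No genericity, separation or curvature bound is needed, and the geometric class remains identified under arbitrary node effects. For distances in dimension two, five points suffice. As a consequence, one network of diverging average degree reveals its latent geometry for every location distribution with enough support points, apart from these obstructions.

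## 1. Introduction

Networks of friends, lenders, firms and neurons are often modeled by giving each node an unobserved location and letting ties become less likely with distance (Hoff, Raftery and Handcock, 2002). The space that holds the locations is part of the model. Spheres are used for closed communities and hyperbolic spaces for hierarchies, and the choice affects what the fitted model predicts (Krioukov et al., 2010; Smith, Asta and Calder, 2019).

Lubold, Chandrasekhar and McCormick (2023) proposed to learn the space from the data. They estimate the distances among $K$ latent points from the ties between cliques, and ask which spaces of constant curvature can realize those distances. Both of their consistency theorems assume that the $K$ points identify the space uniquely. This assumption contains the basic question of the subject: when can two different geometries produce the same distances? Gauss's Theorema Egregium says that no region of a sphere can be drawn to scale on a plane. It says nothing about a finite set of community centers, a curve or a fractal.

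Classical distance geometry does not settle the question. Schoenberg (1935) and Blumenthal (1953) give criteria for embedding in one given space. Wald (1935) and Berestovskii (1986) study the curvatures in which four points embed, and four points can embed in two different surfaces. The known way to force uniqueness is to have one point between two others. Wilkins-Reeves and McCormick (2022) estimate network curvature from such midpoint configurations. Li, Xu and Zhu (2023) learn the curvature of a hyperbolic model by maximum likelihood. Papamichalis and Ruane (2026) prove generic local identification of positions in anisotropic geometries. Eilat and Klartag (2020) show that an infinite planar net forces a surface containing it to be flat. To our knowledge, it was not known whether an infinite set, not contained in a line, could lie in both a Euclidean space and a sphere of finite dimension.

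Two results from other areas are closer in form to ours. Le Donne, Rajala and Walsberg (2016) bound the size of a snowflaked metric space inside a finite-dimensional normed space. In complex geometry, following Calabi (1953), Umehara (1987) and Cheng, Di Scala and Yuan (2016) show that curved complex space forms can share a Kähler submanifold only if their curvatures have the same sign and a rational ratio. Those theorems concern complex submanifolds and Calabi's diastasis. Ours concerns arbitrary finite sets and geodesic distance.

Our approach rests on the fact that each geometry makes a different function of distance algebraic: $d^2$, $\cos(\sqrt\kappa\,d)$ or $\cosh(\sqrt{-\kappa}\,d)$. A counting argument shows that a large finite set shared by two geometries lies mostly on shared analytic curves. Along such a curve, Ax's transcendence theorem allows two of these functions to be algebraic together only if the curve is a geodesic or the radii are commensurable. A separate argument on a Riemann surface excludes commensurable hyperbolic spaces.

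We make two contributions. Theorem 1.1 shows that a bounded number of points identifies the geometry, whatever their position, outside a short list of exceptions that all occur. Theorem 1.2 uses this to estimate the geometry from one graph, with no cliques and no uniqueness assumption.

The rest of this section states the two theorems. Section 2 reviews the geometries and the results we cite. Section 3 develops the geometric argument, and Section 4 turns to graphs. Section 5 gives examples of the exceptions, and Section 6 concludes. Proofs are in Appendix A.

### 1.1 The Distance Geometry Problem

Let $\mathcal M^p(\kappa)$ be the complete, simply connected manifold of dimension $p\ge2$ and constant curvature $\kappa$. It contains the spaces of lower dimension, so $p$ serves as an upper bound on dimension. A set is *collinear* if it lies on one complete geodesic. On a sphere, a *pole* of a great circle is a point at distance $\pi/(2\sqrt\kappa)$ from every point of that circle.

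Write $d$ and $d'$ for the distances in $\mathcal M^p(\kappa)$ and $\mathcal M^p(\kappa')$. A *matching* consists of distinct points $z_1,\dots,z_K\in\mathcal M^p(\kappa)$, points $z'_1,\dots,z'_K\in\mathcal M^p(\kappa')$ and a vector $\alpha\in\mathbb R^K$ such that

$$d(z_i,z_j)=d'(z'_i,z'_j)+\alpha_i+\alpha_j\qquad\text{for all } i\ne j. \tag{1}$$

For $\alpha=0$ this is an isometry. The vector $\alpha$ allows for node effects. If ties form independently with probability $\Lambda(\nu_i+\nu_j-d(z_i,z_j))$ for an injective link $\Lambda$, then two parameter values give the same distribution of graphs exactly when (1) holds with $\alpha=\nu-\nu'$.

**Theorem 1.1 (Finite Theorema Egregium).** *For every $p\ge2$ there are an integer $N(p)$ and a finite set $\mathcal R(p)$ of positive rationals with the following property. Suppose a matching has $K>N(p)$ points, the $z_i$ are not collinear, and $\kappa\ne\kappa'$. Then $\kappa$ and $\kappa'$ are both positive, and one of the following holds:*

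*(a) $\sqrt{\kappa'/\kappa}\in\mathcal R(p)$;*

*(b) $\alpha\neq0$, and there is a great circle such that every $z_i$ lies on it or is one of its poles.*

*One can take $N(p)\le 2^{p^{Cp^2}}$ for an absolute constant $C$.*

Thus enough non-collinear points always identify the geometric class. In the Euclidean and hyperbolic classes they also identify the curvature. The number $N(p)$ does not depend on the curvatures, the diameter or the node effects.

Section 5 shows that every rational ratio other than one belongs to $\mathcal R(p)$ for large $p$. Hence *two different curvatures share an infinite non-collinear metric space, in finite dimensions, if and only if they belong to spheres of commensurable radii.*

Our upper bound on $N(p)$ is very large, and we prove only that $N(p)\ge p+2$ is necessary. For $p=2$ and $\alpha=0$ the answer is exact: five points suffice, four do not, and there are no exceptional ratios (Proposition 3.4 and Example 3).

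### 1.2 The Network Model

We observe an undirected graph $G$ on $n$ nodes. Given the node effects and locations, ties are independent and

$$\mathbb P(G_{ij}=1\mid\nu,z)=\rho_n\exp\{\nu_i+\nu_j-d(z_i,z_j)\}. \tag{2}$$

The case $\rho_n=1$ is the main model of Lubold, Chandrasekhar and McCormick (2023). We keep their bounds on dimension and curvature.

**Assumption 1.1.** The dimension bound $p$ is known. The true curvature $\kappa^\star$ lies in a known set $\mathcal K=\{0\}\cup\{\kappa:\kappa_-\le|\kappa|\le\kappa_+\}$, where $0<\kappa_-\le\kappa_+<\infty$. The pairs $(\nu_i,z_i)$ are i.i.d. from a fixed law $F$ on $(-\infty,0]\times\mathcal M^p(\kappa^\star)$. The factor $\rho_n\in(0,1]$ is known, and $n\rho_n\to\infty$.

The law $F$ may be discrete, singular or unbounded, and node effects may depend on locations. Let $S$ be the support of the location distribution. Let $p^\star$ be the least $q\ge 2$ such that $S$ embeds isometrically in $\mathcal M^q(\kappa^\star)$.

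> **Algorithm 1 (Estimating geometry from a graph).** For $q=2,\dots,p$ in turn, search for $\hat\kappa\in\mathcal K$, effects $\hat\nu_i\le0$ and locations $\hat z_i\in\mathcal M^q(\hat\kappa)$ such that
> $$\max_{A,B\subseteq\{1,\dots,n\}}\Big|\sum_{i\in A,\ j\in B,\ i\ne j}\big(G_{ij}-\rho_ne^{\hat\nu_i+\hat\nu_j-d(\hat z_i,\hat z_j)}\big)\Big|<4n\sqrt{n\rho_n}.$$
> At the first success, return $\hat\kappa$ and $\hat p=q$. If there is none, return $\hat\kappa=0$ and $\hat p=p$.

Candidates are taken from a fixed countable dense list, so the output is measurable.

**Theorem 1.2 (Estimating geometry without cliques).** *Let Assumption 1.1 hold. Suppose that $S$ is not collinear and has more than $N(p)$ points, possibly infinitely many. If $p=2$, five points suffice. Then*

$$\mathbb P(\operatorname{sign}\hat\kappa=\operatorname{sign}\kappa^\star)\to1 .$$

*Moreover $\hat\kappa\to\kappa^\star$ in probability and $\mathbb P(\hat p=p^\star)\to1$, unless $\kappa^\star>0$ and a model on a sphere of different but commensurable radius generates exactly the same distribution of graphs. This exception cannot occur if $p=2$, or if some point of $S$ lies between two others.*

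## 2. Overview of geometry and cited results

### 2.1 Candidate Geometries

Let $\epsilon=\operatorname{sign}\kappa$ and $\langle x,\tilde x\rangle=x_0\tilde x_0+\epsilon\sum_{j=1}^px_j\tilde x_j$. We represent $\mathcal M^p(\kappa)$ as the set of $x\in\mathbb R^{p+1}$ with $\langle x,x\rangle=1$, requiring $x_0>0$ when $\epsilon\le0$. The distance is $d=R\theta$, where $R=|\kappa|^{-1/2}$ (or $R=1$ if $\kappa=0$), and

$$\cos\theta=\langle x,\tilde x\rangle\ \ (\kappa>0),\qquad\theta=|x-\tilde x|\ \ (\kappa=0),\qquad\cosh\theta=\langle x,\tilde x\rangle\ \ (\kappa<0).$$

A set is collinear exactly when its linear span has dimension at most two. The function $d^2$ is real-analytic away from antipodal pairs. Three distinct points are *additive* if one of their distances is the sum of the other two, that is, if one point lies *between* the others. Additive triples are collinear.

Let $\gamma$ be a unit-speed complete geodesic, let $z\notin\gamma$, and put $f(s)=d(z,\gamma(s))$. Then $f$ is analytic, $|f'|<1$, and

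$$f''=\operatorname{ct}_\kappa(f)(1-f'^2),\qquad\varphi''+\kappa\varphi=0\quad\text{for }\varphi=\frac{f'}{\sqrt{1-f'^2}}. \tag{3}$$

Here $\operatorname{ct}_\kappa(t)=\sqrt\kappa\cot(\sqrt\kappa\,t)$, with $\operatorname{ct}_0(t)=1/t$. It is strictly decreasing in $\kappa$ for $\kappa<\pi^2/t^2$.

To see (3) on the unit sphere, write $\cos f=\cos h\cos(s-s_0)$, where $h$ is the distance from $z$ to $\gamma$. This gives $\varphi=\cot h\,\sin(s-s_0)$. The other two geometries give $(s-s_0)/h$ and $\coth h\,\sinh(s-s_0)$. In particular, $\varphi\equiv0$ exactly when $\kappa>0$ and $z$ is a pole of $\gamma$.

### 2.2 Transcendence and Counting

**Lemma 2.1 (Ax, 1971, Theorem 3).** *Let $f_1,\dots,f_k$, $k\ge1$, be complex-valued analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.*

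Call a function on $\mathbb R^k$ *elementary of degree $\beta$* if it is a real polynomial of degree at most $\beta$ in the $4k$ functions $u_i$, $e^{u_i}$, $(1+u_i^2)^{-1}$ and $\arctan u_i$. Such functions are Pfaffian on $\mathbb R^k$, with a common chain of order $3k$ and degree three.

Part (i) below is a weak form of the bound of Khovanskii (1991). Part (ii) is the stratification theorem of Gabrielov and Vorobjov (1995). Both appear in Gabrielov and Vorobjov (2004, Sections 3 and 6).

**Lemma 2.2.** *There is an absolute constant $c$ such that, for $k,\beta\ge2$ and $\Delta=\beta^{k^{ck}}$, the zero set of an elementary function of degree $\beta$ on $\mathbb R^k$*

*(i) has at most $\Delta$ connected components;*

*(ii) is a disjoint union of at most $\Delta$ analytic submanifolds, each defined by at most $\Delta$ equations and strict inequalities in elementary functions of degree $\Delta$.*

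We also use that the structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal: every subset of $\mathbb R$ definable in it is a finite union of points and intervals (van den Dries and Miller, 1994). The three distance functions are definable in this structure.

## 3. Identifying geometry from an arbitrary distance matrix

Call $\kappa\ne\kappa'$ *resonant* if both are positive and $\sqrt{\kappa'/\kappa}$ is rational. The proof of Theorem 1.1 has three parts.

### 3.1 Shared Curves

Any curve can be copied into another geometry with its arc length preserved. Preserving all of its chords is much more restrictive.

**Proposition 3.1.** *Let $\kappa\ne\kappa'$ be nonresonant. If $x:\mathbb R\to\mathcal M^p(\kappa)$ and $y:\mathbb R\to\mathcal M^p(\kappa')$ are analytic and $d(x(s),x(t))=d'(y(s),y(t))$ for all $s,t$, then $x(\mathbb R)$ is collinear.*

### 3.2 From Many Points to a Segment

Five indices of a matching form a *segment* if $\alpha$ vanishes on them and, after relabeling,

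$$d(z_i,z_j)=d'(z'_i,z'_j)=|s_i-s_j|\qquad\text{for some } s_1<\dots<s_5 .$$

We also require $s_5-s_1$ to be less than the diameter of each space. The five points then have the form $z_i=\gamma(s_i)$ and $z'_i=\gamma'(s_i)$, for unit-speed geodesics $\gamma$ and $\gamma'$ of the two spaces.

**Proposition 3.2.** *There is $N(p)\le2^{p^{Cp^2}}$ such that, for all nonresonant $\kappa\neq\kappa'$, every matching of more than $N(p)$ points contains a segment.*

The idea is to cut the space of triples $(z,z',\alpha)$ by equations of the form (1), one at a time. Each cut lowers the dimension of a piece. A piece that cannot be cut is shared by the two geometries, and Proposition 3.1 makes it collinear.

### 3.3 Points off the Segment

**Proposition 3.3.** *Let $\kappa\ne\kappa'$, and suppose a matching contains a segment on the geodesic $\gamma$. If $z_j\notin\gamma$, then both curvatures are positive, $z_j$ is a pole of $\gamma$, and $\alpha_j\ne0$.*

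### 3.4 Five Points in Dimension Two

Comparison geometry gives a sharp count on surfaces. Part (a) below is the classical observation behind midpoint methods, and we include its proof because part (b) uses it.

**Proposition 3.4.** *Let $\kappa<\kappa'$, and let a metric space $X$ embed isometrically in both $\mathcal M^p(\kappa)$ and $\mathcal M^q(\kappa')$. Then $X$ is collinear in both spaces if either*

*(a) some point of $X$ lies between two others, or*

*(b) $q=2$ and $X$ has at least five points.*

For instance, no five places on the globe can be drawn to scale on a flat map, unless they lie on one great circle.

### 3.5 Noisy Distances

For $S\subseteq\mathcal M^p(\kappa^\star)$, define the *identified set*

$$\mathcal K(S)=\{\kappa\in\mathcal K: S\text{ embeds isometrically in }\mathcal M^p(\kappa)\}.$$

Theorem 1.1 and Proposition 3.4 give conditions under which $\mathcal K(S)=\{\kappa^\star\}$. Identification is then stable under noise.

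**Proposition 3.5.** *Let $S$ be finite, with distance matrix $D$ and $\mathcal K(S)=\{\kappa^\star\}$. Suppose $\mathbb P(\|\hat D_T-D\|_\infty<\varepsilon_T)\to1$, where $\varepsilon_T\to0$. Let $\hat p\in\{2,\dots,p\}$ be the least dimension in which some configuration, of curvature $\hat\kappa\in\mathcal K$, matches $\hat D_T$ to within $\varepsilon_T$. Then $\mathbb P(\hat p=p^\star)\to1$, and $\hat\kappa-\kappa^\star=O_P(\varepsilon_T^\lambda)$ for some $\lambda>0$.*

## 4. Identifying the latent space from graph data

If $\kappa\in\mathcal K(S)$, we can carry the locations into $\mathcal M^p(\kappa)$ without changing the law of $G$. So no estimator can tell the members of $\mathcal K(S)$ apart. The next result shows that this is the only limit on consistent estimation.

**Proposition 4.1.** *Under Assumption 1.1, the distance from $\hat\kappa$ to $\mathcal K(S)$ tends to zero in probability. If $\mathcal K(S)=\{\kappa^\star\}$, then also $\mathbb P(\hat p=p^\star)\to1$.*

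Fitting in the cut norm follows Borgs, Chayes, Cohn and Ganguly (2015). The proof pairs each node's true parameters with its fitted ones and passes to a limit. In the limit, nodes with the same parameters reveal the node effects, and the pairing becomes an isometry of $S$. Algorithm 1 is an exhaustive search, and we make no claim about its running time.

## 5. Examples

Geodesic segments exist in every geometry, so the collinear exception is needed. The following examples show that the other restrictions are needed too. Examples 1 and 3 use the power series method of Schoenberg (1942). We write $T_m$ for the Chebyshev polynomial, so that $T_m(\cos\theta)=\cos m\theta$ and $T_m(\cosh\theta)=\cosh m\theta$.

**Example 1 (Every rational ratio occurs).** Fix $m\ge2$ and $b$ with $\cos(\pi/2m)<b<1$. Let $X$ be the circle of latitude on the unit 2-sphere on which points with longitude difference $\phi$ have distance $\delta$, where

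$$\cos\delta=b+(1-b)\cos\phi .$$

Since $2b-1>\cos(\pi/m)$, we have $m\delta<\pi$. Let $1\le k\le m$. As $b$ exceeds every zero of $T_k$, the Taylor coefficients of $T_k$ at $b$ are positive. Powers of $\cos\phi$ have nonnegative Fourier coefficients, so

$$\cos k\delta=T_k(b+(1-b)\cos\phi)=\sum_{j=0}^kc_j\cos j\phi,\qquad c_j\ge0,\quad\sum_j c_j=1 .$$

The curve with coordinates $\sqrt{c_0}$, $\sqrt{c_j}\cos j\phi$ and $\sqrt{c_j}\sin j\phi$ is therefore an isometric copy of $X$ in $\mathcal M^{2k}(k^2)$. No copy is collinear, because $X$ has no additive triple, while any four points on a geodesic contain one. Hence $m/k\in\mathcal R(2m)$ for all $k<m$.

Resonance already occurs in dimension three. For $b=2/3$ we have $2\delta<\pi$ and $\cos2\delta=\frac89\cos\phi+\frac19\cos2\phi$. So this circle in $\mathcal M^2(1)$ is isometric to a closed curve in $\mathcal M^3(4)$.

**Example 2 (Poles).** Take any two spheres of radii $R\neq R'$. Match a short arc of a great circle in one with an arc of equal length in the other. Add one pole to each, with effect $\alpha_j=\pi(R-R')/2$. This gives matchings of every size of the type in Theorem 1.1(b).

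**Example 3 ($p+2$ points are not enough).** For $K\ge4$ and $q\geq 2$, a nonempty open set of $K$-tuples in $\mathbb R^q$ embeds isometrically in spheres of dimension $K-2$.

To see this, take $K$ distinct points on a circle of radius $1/2$, and let $g(s)=\cos\sqrt s$. For two points at angle $\phi$,

$$\cos|x-\tilde x|=g\Big(\frac{1-\cos\phi}2\Big)=\sum_{k\ge0}\frac{(-1)^kg^{(k)}(1/2)}{2^kk!}\cos^k\phi .$$

Every coefficient is positive, because

$$(-1)^kg^{(k)}(1/2)=\sum_{j\ge0}\frac{(-1)^j(k+j)!}{2^j\,j!\,(2k+2j)!}$$

is an alternating series with strictly decreasing terms. So all Fourier coefficients of the kernel are positive, and the entrywise cosine $\cos D$ of the distance matrix is positive definite. This persists for nearby configurations.

The matrix $\cos(rD)$ has a singular $2\times2$ principal submatrix at $r=\pi/\max D_{ij}$. At the first $r>1$ where $\cos(rD)$ is singular, it is the Gram matrix of unit vectors in $\mathbb R^{K-1}$ with angles $rD_{ij}\le\pi$. The points therefore embed in $\mathcal M^{K-2}(r^2)$. Thus $N(p)\ge p+2$, and the dimension bound cannot be dropped.

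## 6. Conclusion

Once the dimension is bounded, a bounded number of non-collinear locations identifies the class of a latent space, even with arbitrary node effects. Their distances also identify the curvature, except on spheres of commensurable radii. For such sets, the uniqueness hypothesis used to estimate network geometry is a theorem.

The result also applies locally to flat tori, hyperbolic surfaces and other complete manifolds of constant curvature. A ball whose radius is less than half the injectivity radius at its center is isometric to a ball in $\mathcal M^p(\kappa)$.

The main question we leave open is the true size of $N(p)$. In particular, we do not know whether the distances among $p+3$ non-collinear points always identify the class, as they do for $p=2$. It would also be useful to list $\mathcal R(p)$ exactly, and to find an efficient replacement for Algorithm 1.

## Appendix A. Proofs

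### A.1 Proofs for Theorem 1.1

**Proof of Proposition 3.1.** We may assume that $x$ is not constant. On a short open interval $J$ where $x'\ne0$, we have $d(x(s),x(t))^2=(s-t)^2H(s,t)$ with $H$ analytic and positive. So the signed distance

$$\delta(s,t)=(s-t)\sqrt{H(s,t)}$$

is analytic on $J\times J$. It suffices to show that all triples in $x(J)$ are additive, since collinearity then extends to $\mathbb R$ by analyticity. This goal is symmetric in $x$ and $y$.

Put $r=\sqrt\kappa$ and $r'=\sqrt{\kappa'}$, which may be imaginary. By symmetry assume $r\ne0$. As the pair is nonresonant, there are two cases.

***Case 1: $r'=0$ or $r'/r\notin\mathbb Q$.*** Work in the fraction field of the complex-valued analytic functions on $J$. Let $E$ consist of the elements algebraic over the field generated over $\mathbb C$ by the coordinates of $x$ and $y$. Its transcendence degree is at most $2p+2$.

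Write $\delta_t=\delta(\cdot,t)$. The function $\cos(r\delta_t)=\langle x(\cdot),x(t)\rangle$ lies in $E$, and hence so does $e^{ir\delta_t}$. Likewise $e^{ir'\delta_t}\in E$.

We claim that the field $E(\delta_t:t\in J)$ has finite transcendence degree. If $r'=0$, then $\delta_t^2=|y(\cdot)-y(t)|^2$, so $\delta_t\in E$. Otherwise, suppose $\delta_{t_1},\dots,\delta_{t_k}$ are linearly independent over $\mathbb C$ modulo constants. Since $r'/r\notin\mathbb Q$, the $2k$ functions $ir\delta_{t_j}$ and $ir'\delta_{t_j}$ are linearly independent over $\mathbb Q$ modulo constants. They and their exponentials lie in $E(\delta_{t_1},\dots,\delta_{t_k})$. Lemma 2.1 gives

$$2k+1\le k+2p+2 .$$

So the $\delta_t$ span a finite-dimensional complex vector space, which proves the claim.

All the functions $ir\delta_t$ and their exponentials thus lie in one field of finite transcendence degree. By Lemma 2.1 again, the $\delta_t$ span a finite-dimensional space over $\mathbb Q$ modulo constants. That space is countable. So for fixed $s,s_0$ the continuous function $t\mapsto\delta(s,t)-\delta(s_0,t)$ takes countably many values, and is constant. Evaluating at $t=s_0$ gives $\delta(s,t)=\delta(s,s_0)-\delta(t,s_0)$. All triples are therefore additive.

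***Case 2: both curvatures are negative and $r'/r\in\mathbb Q$.*** After rescaling and possibly exchanging $x$ and $y$, we have $\kappa=-\ell^2$ and $\kappa'=-m^2$ with coprime integers $m>\ell\ge1$. Thus

$$\langle x(s),x(t)\rangle=T_\ell(\cosh\delta),\qquad\langle y(s),y(t)\rangle=T_m(\cosh\delta).$$

*Step 1: reduction to algebraic curves.* Let $Y\subseteq\mathbb R^{2p+2}$ be the real Zariski closure of the curve $(x,y)$. The polynomial $T_m(\langle x,\tilde x\rangle)-T_\ell(\langle y,\tilde y\rangle)$ vanishes on pairs of points of the curve, hence on $Y\times Y$. On the part $Y_+$ where $x_0,y_0>0$, this says $\cosh(m\ell d)=\cosh(m\ell d')$, so $d=d'$.

The semialgebraic set $Y_+$ is a finite union of pieces, each the image of some $\mathbb R^k$ under an analytic semialgebraic diffeomorphism (Bochnak, Coste and Roy, 1998, Proposition 2.9.10). Any three points of $\mathbb R^k$ lie on a polynomial curve. So any three points of a piece lie on an analytic curve in $Y_+$ whose coordinates are algebraic functions of the parameter.

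If the proposition holds for such curves, then the $x$-projection of each piece is collinear. The original curve $x$ then lies in finitely many geodesics, and by analyticity in one. We may therefore assume that the coordinates of $x$ and $y$ are algebraic functions.

*Step 2: extension to a Riemann surface.* The coordinates generate a function field in one variable over $\mathbb C$. Let $\Sigma$ be its compact Riemann surface, and let $\Sigma^\circ$ be the complement of the finitely many poles of the coordinates. As the coordinates are real on $J$, the surface has an antiholomorphic involution $a\mapsto\bar a$ with $x(\bar a)=\overline{x(a)}$ and $y(\bar a)=\overline{y(a)}$. We regard $J$ as an arc of fixed points in $\Sigma^\circ$.

Extend $\langle\cdot,\cdot\rangle$ complex-bilinearly, and put $u(a,b)=\langle x(a),x(b)\rangle$ and $v(a,b)=\langle y(a),y(b)\rangle$.

The map $w\mapsto(T_\ell(w),T_m(w))$ is injective outside a finite set. Indeed, suppose $\ell\theta'\equiv\pm\ell\theta$ and $m\theta'\equiv\pm m\theta$ modulo $2\pi$. Equal signs give $\theta'\equiv\pm\theta$ by coprimality, and opposite signs give $2\ell m\theta\equiv0$. Hence $w$ is a rational function of $T_\ell(w)$ and $T_m(w)$.

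Applying this rational function to $(u,v)$ extends $\cosh\delta$ to a meromorphic function $w$ on $\Sigma\times\Sigma$ with $T_m(w)=v$. This equation makes $w$ locally bounded, and hence holomorphic, on $\Sigma^\circ\times\Sigma^\circ$. It also shows that $w(a,\cdot)$ is meromorphic on $\Sigma$ for each $a\in\Sigma^\circ$. The identities

$$w(a,a)=1,\qquad w(a,b)=w(b,a),\qquad w(\bar a,\bar b)=\overline{w(a,b)}$$

hold on $J$, and so everywhere. Thus $h(a)=w(a,\bar a)$ is a real continuous function on the connected surface $\Sigma^\circ$, equal to one on $J$.

*Step 3: uncountably many $a\in\Sigma^\circ$ satisfy $|h(a)|<1$ and $y(\bar a)=\pm y(a)$.* This step uses the hyperbolic signature. Write $y(a)=\xi+i\eta$ with $\xi,\eta$ real. From $\langle y(a),y(a)\rangle=1$ we get $\langle\xi,\eta\rangle=0$ and

$$T_m(h(a))=\langle\xi,\xi\rangle+\langle\eta,\eta\rangle=2\langle\xi,\xi\rangle-1=1+2\langle\eta,\eta\rangle. \tag{4}$$

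Suppose first that $m$ is odd and $h\le-1$ somewhere. Then $m\ge3$. The level set $\{h=\cos(2\pi/m)\}$ separates $\Sigma^\circ$, so it is uncountable. On it, (4) gives $\langle\xi,\xi\rangle=1$ and $\langle\eta,\eta\rangle=0$. The form is negative definite on the orthogonal complement of $\xi$. Hence $\eta=0$ and $y(\bar a)=y(a)$.

Otherwise $m$ is even, or $h>-1$ everywhere. In both situations $T_m(h)\ge-1$, and equality forces $|h|<1$. Choose coordinates so that $y(s_0)=(1,0,\dots,0)$ for some $s_0\in J$. Then $y_0=\cosh(m\delta_{s_0})$ is nonconstant, so it maps $\Sigma$ onto the Riemann sphere. Hence $\xi_0=0$ at uncountably many points of $\Sigma^\circ$. At these points (4) gives $T_m(h)=-1-2|\xi|^2$. Therefore $\xi=0$, $|h|<1$ and $y(\bar a)=-y(a)$.

*Step 4: $w$ has rank at most two.* For $a$ as in Step 3, put $f=w(a,\cdot)$ and $g=w(\bar a,\cdot)$. Then $T_m(g)=\pm T_m(f)$, so $T_{2m}(f)=T_{2m}(g)$. We use the factorization

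$$T_{2m}(f)-T_{2m}(g)=2^{2m-1}(f^2-g^2)\prod_{j=1}^{m-1}\Big(f^2-2fg\cos\frac{\pi j}m+g^2-\sin^2\frac{\pi j}m\Big).$$

It follows by putting $g=\cos\phi$ and listing the roots $f=\cos(\phi+\pi j/m)$, $0\le j<2m$.

One factor vanishes identically on $\Sigma^\circ$. It is not $f^2-g^2$, because $f(a)=1$ and $|g(a)|=|h(a)|<1$. So for some $\theta$ with $\sin\theta\ne0$,

$$(g-e^{i\theta}f)(g-e^{-i\theta}f)=\sin^2\theta .$$

The function $\zeta=g-e^{i\theta}f$ is therefore meromorphic on $\Sigma$, with no zeros or poles in $\Sigma^\circ$, and $f\in\operatorname{span}(\zeta,1/\zeta)$.

Such a function is determined up to a constant factor by its orders at the finitely many points outside $\Sigma^\circ$. So only countably many spaces $\operatorname{span}(\zeta,1/\zeta)$ arise, and one of them contains $w(a,\cdot)$ for uncountably many $a$. The determinant $\det(w(a_i,b_j))_{i,j\le3}$ vanishes when the $a_i$ lie in this uncountable set. By the identity theorem it vanishes everywhere.

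For three points of $J$ with distances $d_1,d_2,d_3$ and half-perimeter $\sigma$, we obtain

$$0=\det(\cosh\delta(s_i,s_j))=4\sinh\sigma\,\sinh(\sigma-d_1)\sinh(\sigma-d_2)\sinh(\sigma-d_3).$$

Every triple is therefore additive. ∎

**Proof of Proposition 3.2.** A sphere of dimension $p$ is covered by $p+2$ open hemispheres. So we can split the indices into at most $(p+2)^2$ groups and treat each separately. After rotations, the triples $(z_i,z'_i,\alpha_i)$ of one group form a subset $X$ of

$$Z=\{(x,y,\alpha)\in\mathcal M^p(\kappa)\times\mathcal M^p(\kappa')\times\mathbb R:\ x_0>0,\ y_0>0\}.$$

For $a,b\in Z$, define

$$\Phi(a,b)=\prod_{\pm,\pm}\big(\alpha_a+\alpha_b\pm d(x_a,x_b)\pm d'(y_a,y_b)\big).$$

This is a polynomial in $\alpha_a+\alpha_b$, $d^2$ and $d'^2$, so it is analytic on $Z\times Z$. It is symmetric, and by (1) it vanishes on pairs of distinct points of $X$.

*Step 1: patches.* A *patch of degree $\beta$* is a connected analytic submanifold of some $\mathbb R^k$ that is a connected component of the zero set of an elementary function of degree $\beta$. Lemma 2.2 has the following consequence, for an absolute constant $c'$.

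> $(*)$ The zero set of an elementary function of degree $\beta$ on $\mathbb R^k$ is the union of the projections of at most $\beta^{k^{c'k}}$ patches in $\mathbb R^{k+1}$ of degree $\beta^{k^{c'k}}$. The projection is injective on each patch.

Indeed, lift each stratum $\{f_i=0,\ g_j>0\}$ of Lemma 2.2(ii) to the graph of $t=1/\prod_jg_j$. This graph is an analytic submanifold. It is also a union of connected components of the zero set of $\sum_if_i^2+(t\prod_jg_j-1)^2$. Lemma 2.2(i) bounds the number of those components.

We use only patches whose first $2p+3$ coordinates map into $Z$, and we write $P$ for this map. Call such a patch $V$ *shared* if $\Phi$ vanishes on $P(V)\times P(V)$.

*Step 2: on a shared patch, $\alpha=0$ and the points $x$ are collinear.* Since $\Phi(a,a)=16\alpha_a^4$, we have $\alpha=0$ on $V$. Then $\Phi=(d^2-d'^2)^2$, so $d=d'$ on $V\times V$. Any three points in a coordinate ball of $V$ lie on an analytic curve $\mathbb R\to V$. By Proposition 3.1, their vectors $x$ are linearly dependent. This is an analytic condition on the connected manifold $V^3$, so it holds for all triples. Hence $x(V)$ is collinear.

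*Step 3: a patch that is not shared can be cut.* Let $V\subseteq\mathbb R^k$ be such a patch, a component of the zero set of a function $f$ of degree $\beta$. We claim that there is $b\in Z$ with

$$\Phi(P(\cdot),b)\not\equiv0\text{ on }V,\qquad\Phi(a,b)=0\text{ for all }a\in X\setminus\{b\}.$$

If some $b\in X$ has the first property, take it. If none does, then $\Phi$ vanishes on $X\times P(V)$. Every $b\in P(V)$ then has the second property, and some $b\in P(V)$ has the first, because $V$ is not shared.

Introduce a real variable $u$, a function $\theta(u)$ and one equation, as follows.

| Curvature | $\theta(u)$ | Equation |
|---|---|---|
| $\kappa>0$ | $2\arctan u$ | $(1+u^2)\langle x,x_b\rangle=1-u^2$ |
| $\kappa=0$ | $u$ | $u^2=\lVert x-x_b\rVert^2$ |
| $\kappa<0$ | $u$ | $2e^u\langle x,x_b\rangle=e^{2u}+1$ |

On $Z$, the equation says exactly that $R\theta(u)=\pm d(x,x_b)$. Introduce $u'$ and $\theta'(u')$ in the same way for $y$. Add the third equation

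$$R\theta(u)-R'\theta'(u')=\alpha+\alpha_b .$$

Together with $f=0$, these equations define the zero set of one elementary function of degree $6\beta$ on $\mathbb R^{k+2}$, namely their sum of squares.

Apply $(*)$ to this set. Each resulting patch is connected, so it projects into a single component of $\{f=0\}$. Keep the patches that project into $V$. Their images in $Z$ cover $(X\cap P(V))\setminus\{b\}$.

Each kept patch maps analytically, with finite fibers, into the proper analytic subset $\{\Phi(P(\cdot),b)=0\}$ of $V$. A smooth map with finite fibers is an immersion somewhere, and a proper analytic subset of a connected manifold has empty interior. So every kept patch has dimension less than $\dim V$. If $\dim V=0$, no patch is kept.

*Step 4: counting.* Start from the graph of $t=1/(x_0y_0)$ over $Z$. It is a patch of degree six and dimension $2p+1$ in $\mathbb R^{2p+4}$. Apply Step 3 repeatedly, stopping at shared patches. The process ends after at most $2p+2$ rounds.

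Each round adds three variables, so there are always $O(p)$ variables. Each round multiplies the logarithm of the degree by at most $p^{O(p)}$, and the new degree bound also bounds the number of patches produced from each old one. The total number of patches is therefore at most some $L(p)\le2^{p^{O(p^2)}}$. This bound does not depend on the coefficients of the equations, and so not on $\kappa$, $\kappa'$ or $X$.

Thus $X$ is covered by at most $L(p)$ sets, each a single point or the image of a shared patch. Put $N(p)=4(p+2)^2L(p)$. If $K>N(p)$, then some shared patch accounts for five indices. By Step 2, they have $\alpha_i=0$ and collinear $z_i$. On a sphere, the five points lie in an open hemisphere. So they lie on a minimizing arc shorter than the diameter of either space, and they form a segment. ∎

**Proof of Proposition 3.3.** On $I=[s_1,s_5]$, put $f(s)=d(z_j,\gamma(s))$ and $g(s)=d'(z'_j,\gamma'(s))$. By (1), $f-g=\alpha_j$ at the five points $s_i$.

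If $z'_j$ were on $\gamma'$, then $g$ would have slope $\pm1$, with at most one corner in $I$. Since $|f'|<1$, the function $f-g$ would take each value at most twice. So $z'_j\notin\gamma'$.

Let $\varphi$ and $\psi$ be the functions that (3) attaches to $f$ and $g$. By Rolle's theorem $f'-g'$ has four zeros in $I$, and hence so does $\chi=\varphi-\psi$. The interval $I$ is shorter than the diameter of the first space, so $\omega''+\kappa\omega=0$ has a solution that is positive on $I$. We have

$$\omega^{-1}\big(\omega^2(\chi/\omega)'\big)'=\chi''+\kappa\chi=(\kappa'-\kappa)\psi .$$

Two more applications of Rolle's theorem show that $\psi$ has two zeros in $I$. Since $\psi''+\kappa'\psi=0$ and $I$ is shorter than the diameter of the second space, $\psi\equiv0$. Then $\varphi=\chi$ has four zeros, so $\varphi\equiv0$ as well. Both spaces are therefore spheres, both points are poles, and $\alpha_j=\pi(R-R')/2\ne0$. ∎

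**Proof of Theorem 1.1.** Take $N(p)$ from Proposition 3.2. Let $\mathcal R(p)$ be the set of $\tau>0$, $\tau\ne1$, for which the curvatures $(1,\tau^2)$ admit a matching of $N(p)+1$ points with no segment. This set is definable in $\mathbb R_{\mathrm{an,exp}}$, and by Proposition 3.2 it contains only rationals. It is therefore finite.

Now take a matching as in the theorem. Suppose it is not the case that both curvatures are positive with $\sqrt{\kappa'/\kappa}\in\mathcal R(p)$. Then its first $N(p)+1$ points contain a segment. This follows from Proposition 3.2 if one curvature is nonpositive, and from the definition of $\mathcal R(p)$ after rescaling otherwise.

Since the $z_i$ are not collinear, at least one lies off the geodesic of this segment. Applying Proposition 3.3 to every such point shows that both curvatures are positive and that (b) holds. ∎

### A.2 Proofs for Sections 3.4 and 3.5

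**Proof of Proposition 3.4.** We start with two observations.

First, take distinct $a,c\in X$, and minimizing unit-speed segments $\gamma$ and $\gamma'$ from $a$ to $c$ in the two spaces. For $b\in X$, let $f(s)=d(b,\gamma(s))$ and $g(s)=d'(b,\gamma'(s))$. Since $\kappa<\kappa'$, Toponogov's comparison theorem gives $f\le g$. We claim that equality at an interior point $s$ forces $b$ to lie on the complete geodesic $\gamma$.

Suppose not. Then $f(s)>0$ and $|f'|<1$. If $b$ lies on the complete geodesic $\gamma'$, then $g$ decreases at unit speed on one side of $s$, and falls below $f$. If it does not, then $f'(s)=g'(s)$, and (3) gives $f''(s)>g''(s)$. Either way $f\le g$ fails.

Second, three points of $X$ that are collinear in $\mathcal M^p(\kappa)$ are additive. The only alternative is that $\kappa>0$ and their perimeter is $2\pi/\sqrt\kappa$. This exceeds the largest perimeter $2\pi/\sqrt{\kappa'}$ in the second space.

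(a) Let $e$ lie between $a$ and $c$, and choose $\gamma$ and $\gamma'$ through $e$. For every $b$, we have $f=g$ at $e$. So $X$ is collinear in $\mathcal M^p(\kappa)$, and all its triples are additive. In the second space, $a$ and $e$ are not antipodal. Every point therefore lies on the unique complete geodesic through them.

(b) Join five points of $X$ in pairs by minimizing segments in $\mathcal M^2(\kappa')$. On a sphere this drawing misses a point, so in every case it is a drawing of the complete graph on five vertices in a topological plane. By the van Kampen–Flores theorem, two edges with no common endpoint meet (Matoušek, 2003, Chapter 5). Say $ac$ and $b_1b_2$ meet at $e$.

If $e$ is one of these four points, then (a) applies. Otherwise, let $\tilde e$ be the point of the segment $ac$ in $\mathcal M^p(\kappa)$ with the same distance from $a$ as $e$. Then

$$d(b_1,b_2)\le d(b_1,\tilde e)+d(\tilde e,b_2)\le d'(b_1,e)+d'(e,b_2)=d'(b_1,b_2).$$

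The two ends are equal, so $d(b_1,\tilde e)=d'(b_1,e)$. By the two observations, the triple $a,b_1,c$ is additive, and again (a) applies. ∎

**Proof of Proposition 3.5.** With probability tending to one, the true configuration is a valid fit. Then $\hat p\le p^\star$, and the fitted distances are within $2\varepsilon_T$ of $D$.

Move the first fitted point to a base point. For each class and dimension, the fitted curvature and points then lie in a fixed compact semialgebraic set. On that set, the largest discrepancy from $D$ is a continuous subanalytic function. It has a positive minimum if the class is wrong or the dimension is below $p^\star$. Otherwise it vanishes only where $\hat\kappa=\kappa^\star$.

The Łojasiewicz inequality states that $|g|\le C|f|^\lambda$ for some $C,\lambda>0$, whenever $f,g$ are continuous subanalytic functions on a compact subanalytic set and $g$ vanishes wherever $f$ does (Bierstone and Milman, 1988, Theorem 6.4). Apply it with $f$ the discrepancy and $g=\hat\kappa-\kappa^\star$. ∎

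### A.3 Proofs for Theorem 1.2

**Proof of Proposition 4.1.** Write $W_{ij}=e^{\nu_i+\nu_j-d(z_i,z_j)}$, and let $\hat W_{ij}$ be its fitted counterpart.

*Step 1: the true parameters pass the test.* For fixed $A,B$, the sum in Algorithm 1 at the true parameters has conditionally independent centered terms, one for each unordered pair. The terms are bounded by 2 and have total variance at most $2n^2\rho_n$. When $n\rho_n\ge16$, Bernstein's inequality bounds the probability that the sum reaches $4n\sqrt{n\rho_n}$ in absolute value by $2e^{-3n}$. There are $4^n$ pairs $(A,B)$, so the failure probabilities are summable.

Realize all the graphs with one sequence $(\nu_i,z_i)$. Almost surely, the true parameters pass for all large $n$, and the empirical law of the $(\nu_i,z_i)$ converges weakly to $F$. Fix such an outcome. The test is a strict inequality, so a nearby candidate from the countable list passes too. Hence $\hat p\le p^\star$ eventually, and

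$$\max_{A,B}\ n^{-2}\Big|\sum_{i\in A,\ j\in B}(W_{ij}-\hat W_{ij})\Big|\le\frac8{\sqrt{n\rho_n}}+\frac1n\to0. \tag{5}$$

From any subsequence, extract a further one along which $\hat p=q$ and $\operatorname{sign}\hat\kappa$ are constant and $\hat\kappa\to\kappa\in\mathcal K$. We show that $S$ embeds isometrically in $\mathcal M^q(\kappa)$.

Rescaling the fitted space to have curvature $\kappa$ multiplies distances by a factor tending to one. This changes the $\hat W_{ij}$ by $o(1)$ uniformly. So we may take $\hat z_i\in\mathcal M^q(\kappa)$, and we write $d'$ for the distance there.

*Step 2: the fitted locations are tight.* By (5), $n^{-2}\sum_{i,j}\hat W_{ij}\to t$, where $t=\mathbb EW_{12}>0$. Since $\hat W_{ij}\le e^{-d'(\hat z_i,\hat z_j)}$, for large $n$ there is an index $i_0$ with $n^{-1}\sum_je^{-d'(\hat z_{i_0},\hat z_j)}\ge t/2$. The set

$$A=\{j:d'(\hat z_{i_0},\hat z_j)\le\log(4/t)\}$$

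then has at least $tn/4$ elements. Move $\hat z_{i_0}$ to a base point by an isometry.

Let $0<\varepsilon<t/4$. Some compact set contains all but $\varepsilon n/2$ of the $(\nu_i,z_i)$ for large $n$, and $W\ge c_\varepsilon>0$ on pairs from this set. Let $B$ be the set of $j$ with $d'(\hat z_{i_0},\hat z_j)>\log(4/t)+L$. If $|B|\ge\varepsilon n$, then

$$n^{-2}\sum_{A\times B}W_{ij}\ge c_\varepsilon\varepsilon^2/4,\qquad n^{-2}\sum_{A\times B}\hat W_{ij}\le e^{-L}.$$

For $L$ large and then $n$ large, this contradicts (5). So the fitted locations are tight.

*Step 3: the limit is an isometry.* Put $\hat\theta_i=e^{\hat\nu_i}\in[0,1]$. Along a further subsequence, the empirical law of $(\nu_i,z_i,\hat\theta_i,\hat z_i)$ converges weakly to a law $\mu$ with marginal $F$. On pairs of such quadruples, consider the bounded continuous function

$$\Psi=e^{\nu+\nu'-d(z,z')}-\hat\theta\hat\theta'e^{-d'(\hat z,\hat z')}.$$

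The bound (5) extends from indicators of $A$ and $B$ to weights in $[0,1]$. Hence $\iint\Psi\,(f\otimes g)\,d\mu\,d\mu=0$ for all continuous $f,g$ with values in $[0,1]$. By continuity, $\Psi=0$ on $\operatorname{supp}\mu\times\operatorname{supp}\mu$.

On the diagonal this gives $\hat\theta=e^\nu>0$. It follows that $d(z,z')=d'(\hat z,\hat z')$ for all pairs in the support. Thus $z\mapsto\hat z$ is a well-defined isometry on a dense subset of $S$, and it extends to $S$ by completeness.

Every subsequential limit of $\hat\kappa$ therefore lies in $\mathcal K(S)$. If $\mathcal K(S)=\{\kappa^\star\}$, the embedding also gives $q\ge p^\star$, and so $\hat p=p^\star$ for all large $n$. ∎

**Proof of Theorem 1.2.** If $p=2$, then Proposition 3.4(b) gives $\mathcal K(S)=\{\kappa^\star\}$. If some point of $S$ lies between two others, Proposition 3.4(a) gives the same conclusion.

In general, choose $N(p)+1$ non-collinear points of $S$ and apply Theorem 1.1 with $\alpha=0$. Every $\kappa\in\mathcal K(S)$ other than $\kappa^\star$ then satisfies $\kappa,\kappa^\star>0$ and $\sqrt{\kappa/\kappa^\star}\in\mathcal R(p)$.

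So all members of $\mathcal K(S)$ have the sign of $\kappa^\star$. Points of $\mathcal K$ with different signs are at least $\kappa_-$ apart, and Proposition 4.1 gives the claim about the class. If $\mathcal K(S)=\{\kappa^\star\}$, it also gives the claims about curvature and dimension. Otherwise $S$ embeds isometrically in a sphere of different but commensurable radius. Carrying $F$ to that sphere leaves every probability in (2) unchanged. ∎
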